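# A Sharp Scaling Law for Guided Synthetic Data in Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training benefits from very large amounts of generated data, and guiding the generator has been proposed as a way to need less of it. We determine how much guidance can achieve, with no parametric assumption on the data. Suppose that a training algorithm has robust error $v/m$ from $m$ ordinary samples. With $\tilde n$ synthetic samples and total guidance energy (Kullback–Leibler cost) $\mathcal E$, the optimal worst-case robust error is
$$\frac{v}{\tilde n}\exp\Big(-\Theta\big(\min\{\tilde n/v,\ \sqrt{\mathcal E/v}\}\big)\Big).$$
The upper bound uses a plain ensemble of the given algorithm and i.i.d. samples from one distribution. That distribution weights each example exponentially in the expected number of ensemble members that fail on it. The lower bound holds for all learners and allows arbitrary interaction within the synthetic batch. For linear classifiers the same law governs i.i.d. data, and interaction removes the square root. We also show that a fixed synthetic distribution can make an ensemble robust without adversarial training.

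## 1. Introduction

Robust classification can need far more data than standard classification (Schmidt et al., 2018). The most successful remedy is to draw additional training images from a diffusion model (Gowal et al., 2021; Sehwag et al., 2022). This is expensive: Gowal et al. generate 100 million images for a dataset of 50 thousand.

Ouyang, Xie and Cheng (2023) observed that the generator need not imitate the data distribution, and asked which synthetic distribution serves the robust learner best. They studied a mixture of two Gaussians with a linear classifier, where scaling the class means by $c$ divides their sample bound by $c$. This led them to Contrastive-DP, a diffusion sampler in which the samples of a batch repel each other. They compared guidance with selection experimentally, and left an optimal-control analysis of guidance open.

This paper studies the general form of their question: *for an arbitrary task and training algorithm, how much can a given amount of guidance reduce the robust error, and which synthetic distribution achieves this?*

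The distribution is a fixed point. Let $\mathcal D$ be the law of the unguided generator, and train $k$ models on disjoint parts of the synthetic data. We show that there is always a distribution with
$$\widetilde{\mathcal D}(dz)\ \propto\ \mathcal D(dz)\,\exp\big(\text{expected number of models trained on }\widetilde{\mathcal D}\text{ that are not robust at }z\big).$$
If each model has small constant error on $\widetilde{\mathcal D}$, then their vote has exponentially small robust error on $\mathcal D$. Robust error $\eta$ then takes $O(v\log(1/\eta))$ synthetic samples and energy $O(v\log^2(1/\eta))$, in place of $v/\eta$ unguided samples. Any fixed positive energy per sample already makes the error decay faster than every power of $\tilde n$.

We then prove that this trade-off is optimal up to universal constants in the exponent and the prefactor. The lower bound holds even when the generator and the learner are designed together.

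Section 2 defines the learning problem and the cost of guidance. Section 3 states the results, and Section 4 describes the corresponding diffusion process. Sections 5 and 6 discuss earlier work and limitations. The proofs are in Appendix A.

## 2. Problem Formulation and Preliminaries

An example is a pair $z=(\boldsymbol x,y)\in\mathbb R^d\times\{\pm1\}$. Fix $\epsilon>0$ and let $\Delta=\{\boldsymbol\delta:\|\boldsymbol\delta\|_\infty\le\epsilon\}$. The robust loss and robust error of a classifier $f$ are
$$\ell(f,z)=\max_{\boldsymbol\delta\in\Delta}\mathbf 1\{f(\boldsymbol x+\boldsymbol\delta)\ne y\},\qquad \mathrm{err}(f;\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(f,z).$$
A tie, such as $\operatorname{sign}(0)$, counts as an error. A *learner* $A$ maps a dataset $S$ and an independent random seed to a classifier. We assume that $\ell(A(S),z)$ is jointly measurable. Logarithms are natural, and $c,C$ denote positive universal constants.

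### 2.1 Robust Learning from Synthetic Data

A distribution is *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ has zero robust error on it. A learner has *rate* $v\ge1$ for $\mathcal H$ if
$$\mathbb E_{S\sim\mathcal D^m}\,\mathrm{err}(A(S);\mathcal D)\le v/m\qquad\text{for all }m\text{ and all realizable }\mathcal D.$$
The parameter $v$ plays the role of a dimension. Linear classifiers have a learner with $v=d$ (Appendix A.4). In general, the robust sample complexity is at most linear in the VC dimension (Montasser, 2026; Hanneke & Shaeiri, 2026). Corollary 3.5 treats non-realizable distributions.

The *ensemble* $A^{(k)}$ splits $\tilde n$ examples into $k$ blocks of size $\lfloor\tilde n/k\rfloor$. It runs $A$ independently on each block and returns the majority vote.

### 2.2 The Cost of Guiding a Diffusion Model

Let $\mathcal D$ be the law of a labeled sample from the unguided generator. A *synthetic law* is an exchangeable distribution $Q\ll\mathcal D^{\tilde n}$ on datasets of size $\tilde n$. Exchangeability means that the data are shuffled before training. The law is *i.i.d.* if $Q=\widetilde{\mathcal D}^{\tilde n}$. Otherwise the samples interact, as in Contrastive-DP. We measure two costs.

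The **energy** of $Q$ is $\mathrm{KL}(Q\|\mathcal D^{\tilde n})$. This is the optimal-control cost of guidance. Suppose that the generator follows $d\boldsymbol x_t=b_t(\boldsymbol x_t)dt+g_t\,dW_t$ on $[0,1]$ and then assigns a pseudo-label. Add to the $i$-th trajectory a drift $g_tu_t^{(i)}$, which may depend on the whole batch. Under the usual regularity conditions, Girsanov's theorem gives
$$\mathrm{KL}(Q\|\mathcal D^{\tilde n})\le \mathrm{KL}(\text{guided initial law}\,\|\,\text{unguided initial law})+\frac12\sum_{i=1}^{\tilde n}\mathbb E\int_0^1\|u^{(i)}_t\|^2dt. \tag{1}$$
Doob's $h$-transform attains equality (Föllmer, 1985; Tzen & Raginsky, 2019). We use (1) only to interpret the results.

The **overhead** of $Q$ is the essential supremum of the density of its one-sample marginal with respect to $\mathcal D$. This is the cost of selection. Any rule that keeps $\tilde n$ out of $M\tilde n$ generated samples has overhead at most $M$. Conversely, rejection sampling produces an i.i.d. law of overhead $M$ with $M$ expected draws per sample.

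## 3. Main Results: The Optimal Synthetic Distribution

### 3.1 Theoretical Setup

A *budget* consists of a sample size $\tilde n\ge v$, an energy bound $\mathcal E\in[0,\infty]$ and an overhead bound $M\in[1,\infty]$. Define
$$\Lambda=\min\Big\{\frac{\tilde n}{v},\ \sqrt{\frac{\mathcal E}{v}},\ \log M\Big\}.$$
The optimal error for a class $\mathcal H$ is
$$\mathrm{err}^*=\inf_{\text{learner }B}\ \ \sup_{\text{realizable }\mathcal D}\ \ \inf_{Q\text{ within budget}}\ \mathbb E_{S\sim Q}\,\mathrm{err}(B(S);\mathcal D).$$
We write $\mathrm{err}^*_{\rm iid}$ when $Q$ must be i.i.d. The synthetic law may depend on $\mathcal D$, as it does in Ouyang et al. (2023), and the learner may not. The notation $\frac v{\tilde n}e^{-\Theta(\Lambda)}$ means a quantity between $c\frac v{\tilde n}e^{-C\Lambda}$ and $C\frac v{\tilde n}e^{-c\Lambda}$.

### 3.2 Self-Consistent Synthetic Distributions

Fix a learner $A$ and a block size $m$. The *failure probability* at $z$ after training on a distribution $\mu$ is
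$$\phi_\mu(z)=\mathbb E_{S\sim\mu^m}\,\ell(A(S),z).$$
The first theorem assumes neither realizability nor any guarantee for the learner.

**Theorem 3.1 (Self-consistent distribution).** *For every learner $A$, distribution $\mathcal D$ and integers $k,m\ge1$, there is a distribution $\widetilde{\mathcal D}$ with*
$$\frac{d\widetilde{\mathcal D}}{d\mathcal D}(z)=\frac1Z\exp\big(k\,\phi_{\widetilde{\mathcal D}}(z)\big), \tag{2}$$
*where $Z$ is the normalizing constant. Let $\rho=\mathbb E_{\widetilde{\mathcal D}}\,\phi_{\widetilde{\mathcal D}}$ be the expected robust error of one model trained and tested on $\widetilde{\mathcal D}$. Then $d\widetilde{\mathcal D}/d\mathcal D\le e^k$, $\mathrm{KL}(\widetilde{\mathcal D}\|\mathcal D)\le k\rho$, and*
$$\mathbb E_{S\sim\widetilde{\mathcal D}^{km}}\,\mathrm{err}\big(A^{(k)}(S);\mathcal D\big)\le\frac{e^{k\rho}-1}{2^{k/2}-1}. \tag{3}$$
*In particular, the error is at most $e^{-k/5}$ when $\rho\le1/8$.*

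The proof applies to any perturbation set and any number of classes.

### 3.3 The Scaling Law

**Theorem 3.2 (Scaling law).**

*(a) Let $A$ have rate $v$ for a class $\mathcal H$. For every budget there is a $k$ such that every realizable $\mathcal D$ has an i.i.d. synthetic law within the budget with*
$$\mathbb E\,\mathrm{err}\big(A^{(k)}(S);\mathcal D\big)\le C\,\frac v{\tilde n}\,e^{-c\Lambda}.$$

*(b) For all integers $v,d\ge1$ there is a class $\mathcal H$ on $\mathbb R^d$ that has a learner of rate $v$ and the following property. For every budget and every learner $B$, there is a realizable $\mathcal D$ such that every synthetic law within the budget, i.i.d. or not, gives*
$$\mathrm{err}(B(S);\mathcal D)\ge c\,\frac v{\tilde n}\,e^{-C\Lambda}$$
*with probability at least $1/2$.*

The distribution in (a) is given by (2), or is $\mathcal D$ itself when $\Lambda<16$. It is therefore optimal in the worst case over tasks of rate $v$, up to the constants.

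The theorem also compares guidance with selection. Reducing the error by a large factor $G$ requires overhead $G^{\Theta(1)}$ under selection. Under guidance it requires energy $\Theta(v\log^2G)$.

Part (b) shows that interaction between samples does not improve the worst-case law. For the linear classifiers studied by Ouyang et al. (2023), it does.

**Theorem 3.3 (Linear classifiers).** *Let $\mathcal H=\{\operatorname{sign}(\boldsymbol\theta^\top\boldsymbol x):\boldsymbol\theta\in\mathbb R^d\}$, with $\tilde n\ge d\ge3$ and $M=\infty$. Then*
$$\mathrm{err}^*_{\rm iid}=\frac d{\tilde n}\,e^{-\Theta(\min\{\tilde n/d,\ \sqrt{\mathcal E/d}\})},\qquad \mathrm{err}^*=\frac d{\tilde n}\,e^{-\Theta(\mathcal E/d)}.$$

This separation concerns expected error. An i.i.d. generator must pay for many copies of each rare example to make it unlikely that the example is missed. An interacting batch pays for one copy.

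**Remark 3.4 (Comparison with existing literature).** The gain in Ouyang et al. (2023) is a factor $c$ in sample size, for one Gaussian model and one estimator. Sorscher et al. (2022) predicted exponential scaling from data pruning by a replica calculation for a Gaussian perceptron. Theorem 3.2 proves exponential scaling for every task with a finite rate, and determines its cost.

The ensemble cannot simply be dropped. Hanneke et al. (2025) show that, for classes of infinite star number, a worst-case empirical risk minimizer has error $\Omega(1/\tilde n)$ even on the best $\tilde n$ examples.

### 3.4 Consequences

Theorem 3.1 also covers noisy labels, imperfect generators and non-robust learners.

**Corollary 3.5.** *Let $0<\eta\le1/2$. In each case below, the synthetic data are i.i.d. and the output $\hat f$ is an ensemble of $A$.*

1. *(Noisy data, imperfect generator.) Let $A$ have rate $v$. Let $\mathcal D_0$ be any real distribution and $\mathcal D$ any generator law. Let $h\in\mathcal H$ satisfy $\mathrm{err}(h;\mathcal D)\le1/2$. Then $O(v\log(1/\eta))$ samples and energy $O(v\log^2(1/\eta))$ suffice for*
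$$\mathbb E\,\mathrm{err}(\hat f;\mathcal D_0)\le\mathrm{err}(h;\mathcal D_0)+2\,\mathrm{TV}(\mathcal D,\mathcal D_0)+\eta.$$

2. *(Finite real data.) Let $A$ have rate $v$, and take $n\ge2$ samples from a realizable $\mathcal D_0$. There is a reweighting of these samples, depending only on them and on $A$, from which $O(v\log n)$ draws give $\mathrm{err}(\hat f;\mathcal D_0)=O(v\log^2n/n)$ with probability at least $1-2/n$.*

3. *(No adversarial training.) Let $\Delta$ be any finite perturbation set. Suppose only that $A$ has rate $v$ for the standard, non-robust loss. For every robustly realizable $\mathcal D$, there is a fixed distribution of perturbed examples from which $O(v\log(|\Delta|/\eta))$ samples give $\mathbb E\,\mathrm{err}(\hat f;\mathcal D)\le\eta$.*

In part 1, the generator's error is not multiplied by the density ratio $e^k$. In part 3, $\log|\Delta|=O(d)$ for 8-bit images.

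The distribution in part 1 first discards the examples on which $h$ is not robust, so its classes are separated by more than $2\epsilon$. This agrees with the distinguishability principle of Ouyang et al. (2023). The exponential gain comes from the second step, which moves mass toward the failures of the particular learner. That dependence is necessary.

**Proposition 3.6 (Guidance must depend on the learner).** *Let $\mathcal H$ have a learner of integer rate $v\le\tilde n$. Let $\mathcal D$ be realizable and uniform on $2\tilde n$ examples whose features are pairwise more than $2\epsilon$ apart. For every synthetic law, there is a learner of rate $2v$ all of whose ensembles have expected robust error at least $v/(4\tilde n)$.*

## 4. Error-Guided Diffusion Process

The distribution (2) maximizes $\mathbb E_\mu\phi_{\widetilde{\mathcal D}}-\frac1k\mathrm{KL}(\mu\|\mathcal D)$ over $\mu$. By (1), it is an equilibrium of a mean-field game. Each trajectory pays a quadratic control cost, and its reward depends on the law of all trajectories. Algorithm 1 is the corresponding $h$-transform, with $y(\cdot)$ denoting the pseudo-labeler.

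> **Algorithm 1: Error-guided generation and training**
>
> **Input:** generator $(b_t,g_t)$, learner $A$, integers $k,m$, and a solution $\phi=\phi_{\widetilde{\mathcal D}}$ of (2).
>
> 1. Set $h_t(\boldsymbol x)=\mathbb E[\exp(k\phi(\boldsymbol x_1,y(\boldsymbol x_1)))\mid\boldsymbol x_t=\boldsymbol x]$ under the unguided process.
> 2. Draw $km$ independent starting points from the initial law reweighted by $h_0$.
> 3. Evolve each by $d\boldsymbol x_t=[b_t+g_t^2\nabla\log h_t](\boldsymbol x_t)\,dt+g_t\,dW_t$, and label the outputs.
> 4. Train $k$ models in parallel on disjoint blocks, and return their vote.

The fixed point is needed only to constant accuracy. If $\widetilde{\mathcal D}\propto e^{k\psi}\mathcal D$ and $|\psi-\phi_{\widetilde{\mathcal D}}|\le\xi$ everywhere, the error is at most $2^{-k/2}e^{k(\rho+2\xi)}$ (Appendix A.1).

**Remark 4.1 (Connection with contrastive guidance).** Suppose that a model is robust at $z$ exactly when its training set meets a neighborhood $U(z)$. Then $\phi_\mu(z)=(1-\mu(U(z)))^m$, which decreases with the local density of synthetic data. For such a learner, (2) is a repulsion between samples, similar in form to that of Contrastive-DP.

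**Remark 4.2 (Connection with boosting).** The exponential weight is that of boosting (Freund & Schapire, 1997), which is known to compress $n$ examples to $O(v\log n)$, up to lower-order factors (David et al., 2016). Boosting gives each model its own distribution, adapted to the earlier models, and the learner must be told which examples belong to which model. Equation (2) gives one distribution for all models, so the data can be generated independently and shuffled.

## 5. Related Work

**Sample-Efficient Generation and Selection.** Askari-Hemmat et al. (2025) guide a diffusion model toward examples on which the learner is uncertain, and analyze a high-dimensional linear model. Kolossov et al. (2024) give asymptotics for data selection. Medvedev et al. (2026) study training distributions that make learning computationally tractable, without a budget on the shift. Howard and Nüsken (2026) develop a mean-field framework for steering the output law of a diffusion model. We know of no earlier tight relation between guidance energy and downstream error.

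**Theoretical Analysis of Adversarial Robustness.** Carmon et al. (2019) and Deng et al. (2021) analyze additional data in the Gaussian model of Schmidt et al. (2018). Montasser (2026) shows that bagging robustly learns VC classes from ordinary samples. Feige et al. (2015) and Montasser et al. (2020) obtain robust classifiers by adaptive calls to a standard learner. Corollary 3.5(3) uses one fixed distribution instead. It gives a general positive answer, for ensembles, to the question of robustness from data alone raised by Tsilivis et al. (2022).

**Fixed Points.** Theorem 3.1 resembles the theorem of Kiefer and Wolfowitz (1960), in which an optimal design controls the prediction variance of least squares at every point. Related self-consistency arguments appear in performative prediction (Perdomo et al., 2020) and committee selection (Charikar et al., 2025).

**Lower Bounds for Compression.** Alon et al. (2021) showed that learnable partial concept classes can require compression size $(\log n)^{1-o(1)}$, using the unambiguous DNFs of Balodis et al. (2021). Our hard task follows this line. Its rule that the deeper of two examples exposes the other is adapted from the optimal unambiguous DNFs of Pabbaraju (2026). The use of inner products and spread distributions comes from lifting theorems (Göös et al., 2016). What is new here is the resulting law for energy, sample size and overhead at every $v$. Our proof does not use these results.

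## 6. Conclusion and Discussion

We have determined the worst-case value of guided synthetic data for robust learning. A self-consistent tilt toward the learner's own failures attains it for an ensemble of any learner with a finite rate.

The results have three limitations. First, Theorem 3.1 proves that the fixed point exists, and we have no efficient method to find it for a general learner. Second, energy measures the strength of the control, and does not measure the time needed to compute it. Third, the task in Theorem 3.2(b) is artificial, and Theorem 3.3 shows that particular tasks can do better with interaction. Characterizing those tasks, and computing (2) for neural networks, remain open.

## A. Theoretical Details for Section 3

### A.1 Upper bounds

**Proof of Theorem 3.1.** *Existence.* Let
$$\mathcal K=\Big\{g\in L^2(\mathcal D):\ 0\le g\le e^k,\ \int g\,d\mathcal D=1\Big\}.$$
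This set is nonempty, convex and weakly compact. Its weak topology is metrizable, because $L^2(\mathcal D)$ is separable. For $g\in\mathcal K$ and $S=(z_1,\dots,z_m)$, put
$$\phi_g(z)=\int\mathbb E_{\rm seed}\,\ell(A(S),z)\prod_{i=1}^mg(z_i)\,\mathcal D^m(dS),\qquad T(g)=\frac{e^{k\phi_g}}{\int e^{k\phi_g}\,d\mathcal D}.$$
Since $0\le\phi_g\le1$, the map $T$ sends $\mathcal K$ into itself.

Suppose $g_j\to g$ weakly. Then $g_j^{\otimes m}\to g^{\otimes m}$ weakly in $L^2(\mathcal D^m)$: the sequence is bounded, and it converges against product functions, whose span is dense. Hence $\phi_{g_j}(z)\to\phi_g(z)$ for every $z$. By dominated convergence, $T(g_j)\to T(g)$ in $L^2(\mathcal D)$. So $T$ is weakly continuous, and the Schauder–Tychonoff theorem gives a fixed point $g$. Take $\widetilde{\mathcal D}=g\mathcal D$.

*Cost.* Write $\phi=\phi_{\widetilde{\mathcal D}}$. We have $Z\ge1$ and
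$$0\le\mathrm{KL}(\widetilde{\mathcal D}\|\mathcal D)=k\rho-\log Z.$$
This gives both $\mathrm{KL}(\widetilde{\mathcal D}\|\mathcal D)\le k\rho$ and $Z\le e^{k\rho}$.

*Error.* Let $F(z)$ be the number of ensemble members that are not robust at $z$. If $F(z)<k/2$, a strict majority is correct at every perturbation of $z$, so the vote is robust. The members are independent, so $F(z)$ is binomial and
$$\mathbb E\,2^{F(z)}=(1+\phi(z))^k\le e^{k\phi(z)}.$$
Markov's inequality for $2^{F(z)}-1$ gives
$$\mathbb P(F(z)\ge k/2)\le\frac{e^{k\phi(z)}-1}{2^{k/2}-1}.$$
The integral of the right side under $\mathcal D$ is $(Z-1)/(2^{k/2}-1)$, which proves (3). For $\rho\le1/8$, this is at most $e^{k/8}2^{-k/2}\le e^{-k/5}$. ∎

For the approximate version in Section 4, nonnegativity of KL gives $\int e^{k\psi}d\mathcal D\le e^{k(\rho+\xi)}$. Hence $\int e^{k\phi}d\mathcal D\le e^{k(\rho+2\xi)}$, and Markov's inequality for $2^{F(z)}$ gives the stated bound.

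**Proof of Theorem 3.2(a).** If $\Lambda<16$, use one model and no guidance. Otherwise let $k=\lfloor\Lambda/16\rfloor$ and $m=\lfloor\tilde n/k\rfloor\ge\tilde n/(2k)$, and apply Theorem 3.1. The distribution $\widetilde{\mathcal D}$ is realizable because $\widetilde{\mathcal D}\ll\mathcal D$. Therefore
$$\rho\le v/m\le2vk/\tilde n\le1/8.$$
The energy is at most $\tilde nk\rho\le2vk^2\le\mathcal E$, and the overhead is at most $e^k\le M$. Using $e^t-1\le te^t$ and $2^{k/2}-1\ge2^{k/2}/4$, the bound (3) is at most
$$4k\rho\,e^{k/8}2^{-k/2}\le\frac{8v}{\tilde n}\,k^2e^{-k/5}\le C\frac v{\tilde n}e^{-c\Lambda}.\qquad∎$$

### A.2 The cost of rare examples

The hard distributions below put mass $1-p$ on one uninformative example $z_0$. We call all other examples *rare*, and write $H$ for the number of rare examples in the synthetic dataset.

**Lemma A.1.** *Let $\lambda>0$ and $p=(v/\tilde n)e^{-\lambda}$. Every synthetic law within the budget satisfies*
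$$\mathbb EH\le\min\{\tilde n,\ Mve^{-\lambda},\ (\mathcal E+v)/\lambda\}.$$
*In particular, $\mathbb EH\le v(\Lambda+1)$ when $\lambda=\Lambda+1$.*

**Proof.** The first two bounds follow from the definitions. The Donsker–Varadhan inequality gives the third:
$$\lambda\,\mathbb E_QH\le\mathcal E+\log\mathbb E_{\mathcal D^{\tilde n}}e^{\lambda H}\le\mathcal E+\tilde npe^\lambda=\mathcal E+v.$$
For the last claim, use the first, second or third bound according as $\Lambda$ equals $\tilde n/v$, $\log M$ or $\sqrt{\mathcal E/v}$. ∎

### A.3 Proof of Theorem 3.2(b)

We first build a task of rate $1$ in which error below $2^{-14L}$ requires $\Omega(L)$ examples, however they are chosen. In this subsection, labels are identified with $\mathbb F_2$.

**The basic task.** Fix an integer $L\ge2$. A *symbol* is an element of $\mathbb F_2^{8L}$, and $q=2^{8L}$ is the number of symbols. A *secret* $w$ assigns a string of symbols $(w_{ijt})_{t\le4L}$ to each ordered pair $i\ne j$ in $[L]$.

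An *index* is a pair $(i,r)$, where $i\in[L]$ and $r=(r_j)_{j\ne i}$ consists of positive integers with $\sum_jr_j\le4L$. There are $L\binom{4L}{L-1}\le2^{5L}$ indices. An index specifies two sets of symbols:

- its *keys* $K_j=w_{ijr_j}$, for $j\ne i$;
- its *hints*, which are $w_{ijt}$ for $t<r_j$ and $w_{jit}$ for $t\le r_j$, over all $j\ne i$.

For each $i$, fix a partner $j_0=j_0(i)\ne i$. The distribution $\mathcal P_w$ generates an example as follows.

1. Draw an index $(i,r)$ and a label $y$ uniformly and independently.
2. Set $u_y=K_{j_0}$, and draw $u_{1-y}$ uniformly from the other $q-1$ symbols.
3. For each $j\notin\{i,j_0\}$, draw an independent uniform symbol $s_j$ and set $b_j=y+\langle s_j,K_j\rangle\in\mathbb F_2$.

The feature consists of the index, the hints, the pair $(u_0,u_1)$ and all pairs $(s_j,b_j)$.

Given the feature, any one key determines the label. A labeled example reveals its hints and the key $K_{j_0}=u_y$. It consists of an index, at most $8L+1$ symbols and $L-1$ bits. So the number of labeled examples, over all secrets, is at most
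$$2^{6L}q^{8L+1}\le q^{9L}=2^{72L^2}. \tag{4}$$

**Lemma A.2.** *Of any two labeled examples in the support of $\mathcal P_w$, one reveals a key of the other.*

**Proof.** Let the indices be $(i,r)$ and $(i',r')$.

- If $i\ne i'$, assume by symmetry that $r_{i'}\le r'_i$. The key $w_{ii'r_{i'}}$ of the first example is then a hint of the second.
- If $i=i'$ and $r\ne r'$, assume by symmetry that $r_j<r'_j$ for some $j$. The key $w_{ijr_j}$ is then a hint of the second example.
- If the indices agree, each example reveals the common key $K_{j_0}$. ∎

Put $\alpha=q^{-3/4}$. Call a random key vector $K=(K_j)_{j\ne i}$ *spread* if $\mathbb P(K_J=a)\le\alpha^{|J|}$ for every nonempty $J$ and every $a$.

**Lemma A.3.** *Fix an index and its hints, and generate an example with a uniform label from a spread key vector. Then every classifier errs with probability at least $1/(4q)$.*

**Proof.** Let $\pi(u)=\mathbb P(K_{j_0}=u)$. For $\pi(u)>0$, let $\nu_u$ be the law of $(s_j,\langle s_j,K_j\rangle)_{j\notin\{i,j_0\}}$ given $K_{j_0}=u$. Let $\chi^2_u$ and $\tau_u$ be its $\chi^2$ divergence and total variation distance from the uniform law.

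Apply Parseval's identity for fixed $(s_j)$, and then average over $(s_j)$. This gives
$$\chi_u^2=\sum_{J\ne\emptyset}\ \sum_a\mathbb P(K_J=a\mid K_{j_0}=u)^2,$$
where $J$ ranges over subsets of $[L]\setminus\{i,j_0\}$. The inner sum, multiplied by $\pi(u)$, is at most $\max_a\mathbb P(K_{j_0}=u,K_J=a)\le\alpha^{|J|+1}$. Since $L\alpha\le1$,
$$\sum_u\pi(u)\chi^2_u\le q\alpha\big((1+\alpha)^L-1\big)\le2Lq\alpha^2=2L\,2^{-4L}\le\frac1{64}.$$
Now $\tau_u\le\frac12\sqrt{\chi_u^2}$, so Jensen's inequality gives $\sum_u\pi(u)\tau_u\le1/16$.

Given the label $y$, a feature $(u_0,u_1,s,b)$ with $u_0\ne u_1$ has probability
$$\frac{\pi(u_y)}{q-1}\,\nu_{u_y}(s,b+y\mathbf 1).$$
The error of any classifier is at least half the sum, over features, of the smaller of these two probabilities. The uniform law is invariant under $b\mapsto b+\mathbf 1$, so
$$\sum_{s,b}\min\{\nu_{u_0}(s,b),\nu_{u_1}(s,b+\mathbf 1)\}\ge1-\tau_{u_0}-\tau_{u_1}.$$
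Also $\min\{\pi(u_0),\pi(u_1)\}\ge\pi(u_0)\pi(u_1)$ and $\sum_u\pi(u)^2\le\alpha$. The error is therefore at least
$$\frac1{2q}\sum_{u_0\ne u_1}\pi(u_0)\pi(u_1)(1-\tau_{u_0}-\tau_{u_1})\ge\frac1{2q}\Big(1-\alpha-\frac18\Big)\ge\frac1{4q}.\qquad∎$$

Say that a classifier *solves* $w$ if its misclassification probability under $\mathcal P_w$ is less than $2^{-14L}$.

**Lemma A.4.** *A fixed classifier solves at most a $2^{-2L^3}$ fraction of all secrets.*

**Proof.** Let $W$ be the set of solved secrets, and assume it is nonempty. For every $w\in W$, the error conditional on any one index is less than $2^{5L}2^{-14L}\le1/(4q)$.

We maintain a subcube $\mathcal C$ of secrets that fixes a prefix of each string. Initially nothing is fixed. The *density* is $|W\cap\mathcal C|/|\mathcal C|$. Fixing one more symbol to its most frequent value in $W\cap\mathcal C$ does not decrease the density.

Run stages $i=1,\dots,L$. During stage $i$, let $r_j$ be one more than the current length of the fixed prefix of string $(i,j)$. While $\sum_jr_j\le4L$, repeat these two steps.

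1. For each $j\ne i$, extend the fixed prefix of string $(j,i)$ to length at least $r_j$, using most frequent values. Now $\mathcal C$ fixes all hints of the index $(i,r)$ and none of its keys.
2. Under the uniform law on $W\cap\mathcal C$, the error at this index is less than $1/(4q)$. By Lemma A.3, the keys are not spread. Choose a nonempty $J$ and a value $a$ with $\mathbb P(K_J=a)>q^{-3|J|/4}$, and fix $K_J=a$.

Step 2 multiplies the density by more than $q^{|J|/4}$. Call each symbol fixed in step 2 a *gain*. Each repetition increases $\sum_jr_j$, so the stage ends.

Let $n_{ij}$ be the length of the fixed prefix of string $(i,j)$ at the end of stage $i$. The stopping rule gives $\sum_jn_{ij}>3L$ for every $i$.

Consider a pair $i<j$. Its two strings change only in stages $i$ and $j$. Stage $i$ makes $n_{ij}$ gains in string $(i,j)$, and fixes at most $n_{ij}+1$ symbols of string $(j,i)$. Stage $j$ therefore makes at least $\max\{0,n_{ji}-n_{ij}-1\}$ gains in string $(j,i)$. The pair contributes at least
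$$\max\{n_{ij},\,n_{ji}-1\}\ge\tfrac12(n_{ij}+n_{ji}-1)$$
gains. Summing over pairs gives at least $\frac12\big(3L^2-\binom L2\big)\ge L^2$ gains.

The final density is at most $1$. Hence the initial density is at most $q^{-L^2/4}=2^{-2L^3}$. ∎

**The robust task.** For each $L\ge2$, take $v$ disjoint copies of the feature set above. Place these countably many features, and the feature of one further example $z_0$, at points of $\mathbb R^d$ with pairwise $\ell_\infty$ distance at least $3\epsilon$.

For each $L$ and each tuple of secrets $\mathbf w=(w^1,\dots,w^v)$, the *examples of* $\mathbf w$ are $z_0$ and the examples in the support of $\mathcal P_{w^\kappa}$ in copy $\kappa$, for $\kappa\le v$. Define $h_{\mathbf w}$ to equal $y$ on the closed $\epsilon$-ball around each example $(\boldsymbol x,y)$ of $\mathbf w$. Outside these balls, let it take both labels on every nonempty open set, for instance according to whether the first coordinate is rational. Let $\mathcal H$ consist of all the $h_{\mathbf w}$.

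The balls are closed and uniformly separated, so any other $\epsilon$-ball contains an open set outside their union. Thus $h_{\mathbf w}$ is robust exactly at the examples of $\mathbf w$.

*A learner of rate $v$.* The learner collects all symbols revealed by its training set. On the ball around a feature, it predicts the label given by a known key, if there is one. On the ball around $z_0$, it predicts the label of $z_0$. By Lemma A.2, among any $m+1$ examples of $\mathbf w$, at most one per copy has no key revealed by the others. By exchangeability, the expected robust error is at most $v/(m+1)$.

*The lower bound.* Fix a budget and a learner $B$. Set
$$L=\lceil600(\Lambda+1)\rceil,\qquad p=\frac v{\tilde n}e^{-\Lambda-1},\qquad H_0=\frac{vL}{150}.$$
Let $\mathcal D_{\mathbf w}$ put mass $1-p$ on $z_0$, and mass $p/v$ on $\mathcal P_{w^\kappa}$ in each copy $\kappa$. Call an output *successful* if its robust error is less than $p\,2^{-14L}/2$.

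Suppose that every $\mathbf w$ has a synthetic law $Q_{\mathbf w}$ within the budget that succeeds with probability greater than $1/2$. Draw $\mathbf w$ uniformly, and then draw $S\sim Q_{\mathbf w}$. By Lemma A.1 and Markov's inequality, $\mathbb P(H>H_0)\le1/4$.

The robust error is at least the misclassification probability, so a successful classifier solves at least $v/2$ of the $v$ independent secrets. By Lemma A.4, a fixed classifier does this with probability at most $2^v2^{-vL^3}$.

Since $Q_{\mathbf w}$ is exchangeable, we can generate $S$ by drawing a multiset and shuffling it independently. Condition on the shuffle and on the seed of $B$. The output is then a function of the multiset. A multiset is specified by its number of examples in each copy and by those examples. By (4), the number of multisets with $H\le H_0$ is at most
$$2^{H_0+v}\,2^{72L^2H_0}\le2^{v+vL^3/2}.$$
A union bound over these multisets shows that the probability of success is at most
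$$\frac14+2^{2v-vL^3/2}\le\frac12,$$
a contradiction. Finally, $p\,2^{-14L}/2\ge c(v/\tilde n)e^{-C\Lambda}$. ∎

### A.4 Proof of Theorem 3.3

**A learner of rate $d$.** We use the argument of Calafiore and Campi (2005). Let $A(S)$ be the linear classifier whose parameter $\hat{\boldsymbol\theta}$ has minimum Euclidean norm subject to
$$y\,\boldsymbol\theta^\top\boldsymbol x-\epsilon\|\boldsymbol\theta\|_1\ge1\qquad\text{for all }(\boldsymbol x,y)\in S.$$
These constraints are closed and convex. They are almost surely feasible under a realizable distribution, and each implies robustness at its example.

The constraint sets and the open ball of radius $\|\hat{\boldsymbol\theta}\|_2$ have empty intersection. By Helly's theorem, so do the ball and at most $d$ of the constraint sets. These examples have the same minimizer as $S$, and we call them a *basis*. Removing an example outside a basis does not change the minimizer. By exchangeability, the expected robust error from $m$ samples is at most $d/(m+1)$.

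Theorem 3.2(a) now gives the upper bound on $\mathrm{err}^*_{\rm iid}$.

**Upper bound with interaction.** We may assume $\mathcal E<\infty$. If $\mathcal E<d$, use no guidance. Otherwise draw $n=\lfloor\tilde ne^{\mathcal E/d-1}\rfloor\ge\tilde n$ samples from $\mathcal D$. Keep $d$ of them that include a basis, add $\tilde n-d$ others chosen uniformly, and shuffle.

Given the samples, each set of $\tilde n$ positions is kept with probability at most $1/\binom{n-d}{\tilde n-d}$. The resulting law therefore has density at most
$$\binom n{\tilde n}\Big/\binom{n-d}{\tilde n-d}=\binom nd\Big/\binom{\tilde n}d\le\Big(\frac{en}{\tilde n}\Big)^d\le e^{\mathcal E}$$
with respect to $\mathcal D^{\tilde n}$, so its energy is at most $\mathcal E$. On the kept samples, $A$ returns the same classifier as on all $n$. Its expected error is at most $d/(n+1)\le(d/\tilde n)e^{1-\mathcal E/d}$.

**Lower bounds.** Let $v=d-1\ge2$, and let $\boldsymbol e_0,\dots,\boldsymbol e_v$ be the coordinate vectors. Fix a large integer $G$, and put $\tau=\epsilon/(2G)$ and $R=2d\epsilon$. For $a\in\{2\tau,4\tau,\dots,2G\tau\}^v$, define $v$ pairs of examples
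$$z_{i,\pm}=\Big(R(\boldsymbol e_i-\boldsymbol e_0)+\big(a_i\pm(\epsilon+\tau)\big)\mathbf 1_d,\ \pm1\Big).$$
Let $\mathcal D_a$ put mass $p/(2v)$ on each of them, and mass $1-p$ on $z_0=(2\epsilon\mathbf 1_d,+1)$.

This distribution is realizable. Take $\theta_0=(1+\sum_ia_i/R)/d$ and $\theta_i=\theta_0-a_i/R$. These coordinates are positive and sum to $1$. The margin $y\boldsymbol\theta^\top\boldsymbol x$ is $\epsilon+\tau$ at each $z_{i,\pm}$ and $2\epsilon$ at $z_0$. Both exceed $\epsilon\|\boldsymbol\theta\|_1=\epsilon$.

Any classifier is robust at both $z_{i,+}$ and $z_{i,-}$ for at most one value of $a_i$. Indeed, let $a_i<a_i'$ be two values. The point $R(\boldsymbol e_i-\boldsymbol e_0)+(a_i+\tau)\mathbf 1_d$ is within $\epsilon$ of the positive example for $a_i$ and of the negative example for $a_i'$.

Fix a learner, and choose any synthetic law within the budget for each $a$. Draw $a$ uniformly. Given the seed and $(a_j)_{j\ne i}$, there are at most $(2v+1)^{\tilde n}$ datasets that miss pair $i$. So the probability that pair $i$ is missed and the output is robust at both of its examples is at most $(2v+1)^{\tilde n}/G$. If $U$ is the number of missed pairs, then
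$$\mathbb E\,\mathrm{err}\ge\frac p{2v}\,\mathbb EU-o(1)\qquad\text{as }G\to\infty. \tag{5}$$

*I.i.d. laws.* Apply Lemma A.1 with $\lambda=\Lambda+1$. For fixed $a$, let $\bar\mu\le1/v\le1/2$ be the average synthetic mass of a pair. Then $\tilde n\bar\mu=\mathbb EH/v\le\Lambda+1$. By convexity,
$$\mathbb EU\ge v(1-\bar\mu)^{\tilde n}\ge ve^{-2(\Lambda+1)}.$$
By (5), $\mathrm{err}^*_{\rm iid}\ge\frac v{2\tilde n}e^{-3(\Lambda+1)}$.

*General laws.* Apply Lemma A.1 with $\lambda=2+2\mathcal E/v$. Then $\mathbb EH\le v/2$, so $\mathbb EU\ge v/2$. By (5), $\mathrm{err}^*\ge\frac v{4\tilde n}e^{-2-2\mathcal E/v}$.

Replacing $v=d-1$ by $d$ changes only the constants. ∎

### A.5 Proofs for Section 3.4

**Proof of Corollary 3.5.** Take $m=\lceil8v\rceil$ throughout. For a realizable base distribution, Theorem 3.1 then gives expected error at most $e^{-k/5}$ and KL divergence at most $k/8$ per sample.

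1. Let $\mathcal D'$ be $\mathcal D$ conditioned on $\ell(h,z)=0$. Apply Theorem 3.1 to $\mathcal D'$ with $k=\lceil5\log(1/\eta)\rceil$. The energy relative to $\mathcal D$ is at most $km(k/8+\log2)$. Moreover,
$$\mathrm{err}(\hat f;\mathcal D)\le\mathrm{err}(h;\mathcal D)+\mathrm{err}(\hat f;\mathcal D').$$
Passing from $\mathcal D$ to $\mathcal D_0$ changes the errors of $\hat f$ and $h$ by at most $\mathrm{TV}(\mathcal D,\mathcal D_0)$ each.

2. Apply Theorem 3.1 to the empirical distribution with $k=\lceil10\log n\rceil$. We may assume $\tilde n=km\le n/2$, since otherwise the claim is trivial. The expected empirical error is at most $n^{-2}$, so it is zero with probability at least $1-1/n$.

   We finish with the compression argument of Littlestone and Warmuth (1986). For fixed seeds, the output is determined by one of $n^{\tilde n}$ tuples of sample positions. For each tuple, the probability that its classifier has error above $t$ and is robust on all remaining samples is at most $e^{-tn/2}$. Take $t=2(\tilde n+1)\log n/n$ and apply a union bound.

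3. Let $\overline{\mathcal D}$ be the law of $(\boldsymbol x+\boldsymbol\delta,y)$, where $(\boldsymbol x,y)\sim\mathcal D$ and $\boldsymbol\delta$ is uniform on $\Delta$. It is realizable for the standard loss. The robust error of any classifier on $\mathcal D$ is at most $|\Delta|$ times its standard error on $\overline{\mathcal D}$. Apply Theorem 3.1 to $\overline{\mathcal D}$ and the standard loss, with $k=\lceil5\log(|\Delta|/\eta)\rceil$. ∎

**Proof of Proposition 3.6.** Every synthetic dataset misses at least half of the $2\tilde n$ examples. Choose the $v$ examples that are missed most often. Their probabilities of being missed sum to at least $v/2$.

Modify a learner of rate $v$ as follows. For each chosen example $(\boldsymbol x^*,y^*)$, set the prediction at the single point $\boldsymbol x^*$ to $-y^*$, unless the training set contains an example with label $y^*$ within distance $\epsilon$ of $\boldsymbol x^*$. This creates errors only on such examples. If they have probability $\pi$ under some distribution, the expected error increases by at most $\pi(1-\pi)^m\le1/m$. The modified learner therefore has rate $2v$.

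Whenever a chosen example is missed by the synthetic dataset, every ensemble member misclassifies it. The expected robust error of the vote is at least $(v/2)/(2\tilde n)=v/(4\tilde n)$. ∎
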